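# A short proof of the contraction estimate for LU-based SDC sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract** On Dahlquist's equation, differentiation-based spectral deferred correction with $n$ nodes and Weiser's LU sweeps has an asymptotic contraction factor $\mathcal O(|z|^{1/n})$ for $z\to0$, provided the LU decomposition exists without pivoting. We prove this theorem by applying the triangle inequality to a single row of the eigenvalue equation. No series, matrix powers or perturbation theory are needed. The same lines give explicit constants, the exponent $1/(n-1)$ for $n\ge2$, and the corresponding stiff-limit estimate for quadrature-based sweeps. The exponent $1/(n-1)$ is optimal whenever a certain product of $n$ matrix entries is nonzero.

**Keywords** spectral deferred correction · LU decomposition · contraction rate

**Mathematics Subject Classification (2000)** 65L06 · 65F10 · 15A42

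## 1 Introduction

Spectral deferred correction (SDC) methods [5] solve collocation systems by repeated sweeps over the collocation nodes. Weiser [8] proposed to obtain the sweep from an LU decomposition, such that the iteration matrix $G(z)$ becomes strictly triangular in the non-stiff or in the stiff limit. The same factorization had been used by van der Houwen and de Swart [7] for iterating Runge-Kutta stage equations. Nilpotency in the limit also guides the design of parallel sweeps [4].

The theorem of [8] quantifies how the limit is approached. If the decomposition exists without pivoting, the differentiation-based method with $n$ nodes satisfies $\rho(G(z))\le c|z|^{1/n}$ for small $|z|$. Its proof combines a Neumann series, Gelfand's formula and a count of matrix products. Bolten, Moser and Speck [1] obtain estimates of this kind for time-parallel SDC by quoting the perturbation theory of Jordan blocks. For Runge-Kutta splittings, the behaviour near a nilpotent limit is described asymptotically by the stiff convergence factor of Brugnano and Magherini [3], with the nilpotency index minus one in the denominator of the exponent. We therefore do not claim the exponent $1/(n-1)$ as new.

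The aim of this note is a simpler proof. The arguments in [1,8] first control $G(z)$ as a perturbation of its limit and then pass to the eigenvalues. We omit the first step and read the bound off the sweep equation. The tool is classical: Gershgorin's largest-component argument with geometrically graded weights, as used for perturbed Jordan blocks in [9, Chap. 2] and for constructing norms in [6, Lemma 5.6.10]. None of the cited results enters our proofs.

Section 2 fixes the notation. Section 3 contains the proof and compares it with the earlier ones. Section 4, which is not needed for the theorem, examines the sharpness of the exponent.

## 2 LU-based sweeps on Dahlquist's equation

We follow the notation of [8]. Let $0=c_0<c_1<\dots<c_n\le1$ be the normalized time grid, $\tau$ the step size, and $z=\tau\lambda\in\mathbb C$. For $\dot y=\lambda y$, an SDC sweep multiplies the iteration error by

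$$G(z)=I-(\hat D-z\hat S)^{-1}(D-zS).\tag{2.1}$$

Throughout, $\|A\|=\max_i\sum_j|A_{ij}|$ is the row sum norm. In an LU decomposition, $L$ is unit lower triangular and $U$ is upper triangular. As in [8], its existence without pivoting is an assumption. In both variants below,

$$N:=I-L^T$$

is strictly upper triangular.

*Spectral differentiation: DSDC.* Here $\hat S=S=I$ and $(Dv)_i=p'(c_i)$, where $p\in\mathbb P_n$ satisfies $p(0)=0$ and $p(c_j)=v_j$ for $j=1,\dots,n$. The matrix $D$ is invertible, since $p'\in\mathbb P_{n-1}$ has $n$ zeros only if $p=0$. The LU sweep is defined by $D^T=LU$ and $\hat D=U^T$. We set

$$B:=U^{-T},\qquad \gamma:=\frac1{2\|B\|}.$$

For $|z|\le\gamma$ we have $\|zB\|\le\frac12$, so $\hat D-zI=U^T(I-zB)$ is invertible and $G(z)$ is defined. By (2.1), $(\hat D-zI)G(z)=\hat D-D=U^TN$. Multiplication by $B$ gives

$$G(z)=N+zB\,G(z).\tag{2.2}$$

*Spectral quadrature: QSDC.* Here $\hat D=D$, with $(Dv)_i=(v_i-v_{i-1})/(c_i-c_{i-1})$ and $v_0=0$. The entry $(Sv)_i$ is the mean value over $[c_{i-1},c_i]$ of the polynomial $q\in\mathbb P_{n-1}$ with $q(c_j)=v_j$ for $j=1,\dots,n$. The matrix $S$ is invertible, since a real $q$ with $n$ vanishing mean values has $n$ zeros. The LU sweep is defined by $S^T=LU$ and $\hat S=U^T$. This time we set

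$$B:=U^{-T}D,\qquad \gamma:=\frac1{2\|B\|}.$$

For $|z|\ge1/\gamma$, the matrix $D-z\hat S=-zU^T(I-z^{-1}B)$ is invertible. By (2.1), $(D-z\hat S)G(z)=z(S-\hat S)=-zU^TN$, and hence

$$G(z)=N+z^{-1}B\,G(z).\tag{2.3}$$

An equivalent form of (2.3) for triangular Runge-Kutta splittings appears in [2, Eq. (25)].

## 3 Contraction estimate from a single row

### 3.1 The theorem and its proof

**Theorem 3.1** *Consider the DSDC method with $D^T=LU$ and $\hat D=U^T$. Let $m=n$ or, if $n\ge2$, $m=n-1$. Then*

$$\rho(G(z))\le 2\|N\|\,\bigl(|z|/\gamma\bigr)^{1/m}\qquad\text{for all } z\in\mathbb C \text{ with } |z|\le\gamma .$$

The case $m=n$ is [8, Theorem 3.1], with $c=2\|N\|\gamma^{-1/n}$.

*Proof* For $z=0$, the matrix $G(0)=N$ has only zero eigenvalues. Otherwise let $r=(|z|/\gamma)^{1/m}\in(0,1]$, so that $|z|\,\|B\|=r^m/2\le r^{n-1}/2$.

Let $G(z)v=\mu v$ with $v\ne0$. Choose $i$ maximizing $|v_i|/r^i$ and scale $v$ such that $v_i=1$. Then $|v_j|\le r^{j-i}$, which is at most $r$ for $j>i$ and at most $r^{1-n}$ for all $j$. By (2.2) we have $\mu v=Nv+\mu zBv$, and row $i$ of this equation gives

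$$|\mu|=\Bigl|\sum_{j>i}N_{ij}v_j+\mu z\sum_{j}B_{ij}v_j\Bigr|\le r\|N\|+|\mu|\,|z|\,\|B\|\,r^{1-n}\le r\|N\|+\frac{|\mu|}2 .$$

Thus $|\mu|\le2r\|N\|$. $\square$

The proof uses only (2.2), the strict triangularity of $N$, and the definition of $\gamma$. Replacing (2.2) by (2.3), and $z$ by $1/z$, therefore proves the stiff counterpart, which is stated for $m=n$ without proof in [8].

**Corollary 3.1** *Consider the QSDC method with $S^T=LU$ and $\hat S=U^T$. Let $m=n$ or, if $n\ge2$, $m=n-1$. Then*

$$\rho(G(z))\le 2\|N\|\,\bigl(\gamma|z|\bigr)^{-1/m}\qquad\text{for all } z\in\mathbb C \text{ with } |z|\ge1/\gamma .$$

### 3.2 Comparison with earlier proofs

*Counting products.* In [8], a Neumann series yields $G(z)=N+zA(z)$ with bounded $A(z)$. The power $(N+zA)^k$ is expanded into $2^k$ products. Those with too few factors $zA$ vanish because $N^n=0$, and the others are estimated. Gelfand's formula then gives the result for $k\to\infty$.

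*Jordan blocks.* The argument of [1, Lemma 1], transferred to our setting, bounds the inverse in (2.1) in order to obtain $G(z)=N+\mathcal O(z)$. It then cites the theorem that such a perturbation moves the eigenvalues by $\mathcal O(|z|^{1/\alpha})$, where $\alpha$ is the size of the largest Jordan block. The fractional power, which is the substance of the claim, comes from the cited theorem.

*A single power.* The shortest argument we can assemble from these sources combines $\|G(z)^n\|=\mathcal O(z)$, the analogue of [1, Remark 1], with $\rho(G)^n\le\|G^n\|$. It is quick to state because the $\mathcal O$-symbols absorb the estimates. Written out, it needs a uniform bound on $(I-zB)^{-1}$, the resulting bounds on $G$ and $G-N$, the identity $N^n=0$, and an expansion such as

$$G^n-N^n=\sum_{k=0}^{n-1}G^k(G-N)N^{n-1-k}.$$

In this form it gives the exponent $1/n$.

The proof of Theorem 3.1 needs none of these intermediate results. It does not estimate the inverse or the difference $G-N$, and it forms no power, limit or normal form. The reason is that $G$ is left on both sides of (2.2). On an eigenvector, the perturbation term then carries the factor $\mu$ and can be absorbed into the left-hand side.

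## 4 Sharpness of the exponent

A determinant supplies a matching lower bound. To treat both variants at once, let $\zeta=z$ for DSDC and $\zeta=1/z$ for QSDC, with $N$, $B$ and $\gamma$ as in Section 2.

**Proposition 4.1** *Let $n\ge2$ and $\kappa=B_{n1}\prod_{i=1}^{n-1}N_{i,i+1}$. For either LU sweep and $0<|\zeta|\le\gamma$,*

$$\rho(G(z))^{n-1}\ge(2/3)^n\,|\kappa\zeta| .$$

*If $\kappa\ne0$, the exponent $1/(n-1)$ in Theorem 3.1, respectively Corollary 3.1, therefore cannot be increased.*

*Proof* With $M=I-\zeta B$ we have $G=M^{-1}N$. The first column of $N$ vanishes, and so does that of $G$. The eigenvalues of $G$ are thus $0$ and those of the trailing block $G'=(G_{ij})_{i,j\ge2}$.

The last row of $N$ vanishes as well. Hence $G'=XY$, where $X$ is $M^{-1}$ without its first row and last column, and $Y$ is $N$ without its last row and first column. The matrix $Y$ is triangular with diagonal entries $N_{i,i+1}$. Cramer's rule for the inverse of $M^{-1}$ gives

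$$|\det X|=\frac{|M_{n1}|}{|\det M|}=\frac{|\zeta B_{n1}|}{|\det M|}.$$

Consequently

$$\rho(G)^{n-1}\ge|\det G'|=\frac{|\kappa\zeta|}{|\det M|},$$

and $|\det M|\le\|M\|^n\le(3/2)^n$. $\square$

*Example 4.1* For DSDC on the Radau IIa grid $c_1=1/3$, $c_2=1$ we have

$$D=\begin{pmatrix}3/2&1/2\\-9/2&5/2\end{pmatrix},\quad \hat D=\begin{pmatrix}3/2&0\\-9/2&4\end{pmatrix},\quad N=\begin{pmatrix}0&-1/3\\0&0\end{pmatrix},\quad B=\begin{pmatrix}2/3&0\\3/4&1/4\end{pmatrix},$$

so that $\gamma=1/2$ and $\kappa=-1/4$. For $|z|\le1/2$, Proposition 4.1 and Theorem 3.1 give $\frac19|z|\le\rho(G(z))\le\frac43|z|$. The exact value is

$$\rho(G(z))=\frac{3|z|}{|3-2z|\,|4-z|}.$$

## Conclusion

Whenever the LU sweep exists, its contraction estimate on Dahlquist's equation follows from one row of the eigenvalue equation, selected with geometric weights. The argument covers DSDC in the non-stiff limit and QSDC in the stiff limit, with explicit constants. For $n\ge2$ it gives the exponent $1/(n-1)$, which is optimal if $\kappa\neq0$. Like the original theorem, it concerns only neighbourhoods of these limits and makes no statement about intermediate values of $z$.
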